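\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{float,algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Bin}{\mathcal{B}_{\mathrm{in}}}
\newcommand{\Bout}{\mathcal{B}_{\mathrm{out}}}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

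\title{From One Ball to Every Compact Set: A Short Proof of the Ball-Cover Theorem for Sigmoidal Multi-Layer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Chu and Kuo states that a sigmoidal multi-layer perceptron (MLP) built from a ball cover approximates any compact set in Hausdorff distance and classifies correctly outside two uncertainty bands. We give a proof of a few lines, for the same network and with the same margins. The idea is to take the radius of the balls equal to the half-width of the inner band. One inequality then yields both the Hausdorff bound and the pointwise statement. The polygons need not approximate their disks, so triangles suffice in the plane and cubes in higher dimensions. All parameters are explicit, no point of the target is misclassified, and the outer band can be omitted.
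\end{abstract}

\section{Introduction}

A multi-layer perceptron (MLP) becomes a classifier once its output is thresholded, and it is natural to ask which shapes its decision set can take. The Universal Approximation Theorem of Cybenko \cite{Cybenko} gives one answer: for a continuous sigmoidal $\sigma$, the sums
\begin{equation}\label{eq:uat}
  \sum_{j=1}^{N}\alpha_j\,\sigma\big(w_j^\top x+\theta_j\big)
\end{equation}
are dense among continuous functions on a cube. Its proof does not exhibit the weights.

Tropical geometry offers a more concrete picture, in which the weights of a ReLU network determine polyhedral decision regions \cite{ZNL}. Guided by that picture, Chu and Kuo \cite{CK} read the weights of a sigmoidal MLP directly from a ball cover of the target. Their main result \cite[Thms.~6.1 and 7.2]{CK}, which we call the \emph{ball-cover theorem}, says that this works for every compact target. They first analyze single gates and then prove a five-step theorem on unions of polytopes. Finally they pass from the target to balls, from balls to polytopes, and from polytopes to the network, adding up four errors.

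In this work, we compare the decision set with the target directly. The entire argument is Lemma~\ref{lem:one} and the proof of Theorem~\ref{thm:plane}. It quotes no result about networks or about polytopal approximation.

\paragraph{Related work.}
Forming a decision region as an OR of small cells, each an AND of half-spaces, is classical for threshold units. See Lippmann \cite{Lippmann}, and Chui, Li and Mhaskar \cite{CLM} for localization with two hidden layers. The margin estimate for a sigmoidal AND appears in \cite[Lemma~5.9]{CK} and, more briefly, in Chu's sequel \cite[\S2]{Chu}, which only sketches the passage to compact sets. The counting of gates in our lemma is this same standard estimate, proved in place.

The closest elementary arguments we know are the separation lemmas of Monico \cite[\S3]{Monico} and Sung \cite[\S3]{Sung}. Monico separates first two points, then a point from a closed set, then two closed sets. Sung starts from the $2d$ gates of a small cube, averages them over $SO(d)$, discretizes the average, and adds the resulting units over a finite subcover. Both obtain some network that separates a compact set from the points far from it. Neither treats the prescribed weights and thresholds of \cite{CK} or the statement about bands. We share with them the plan of placing one localized unit at each of finitely many points of the target.

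Our contribution has two parts. (i) We fix the slope first and choose the cover to match it, with radius equal to the half-width of the inner band. (ii) We observe that, at this scale, the inequality which keeps an accepted point near the target also puts that point in the band. The union theorem, the approximation of balls by polytopes and the error budget then drop out, and no averaging or repeated compactness argument takes their place.

Section~\ref{sec:net} recalls the network and the theorem. Section~\ref{sec:one} studies one ball. Section~\ref{sec:plane} proves the planar theorem, and Section~\ref{sec:high} gives it in every dimension. Section~\ref{sec:poly}, which these proofs do not use, treats prescribed polytopes and the outer band. Section~\ref{sec:end} concludes.

\section{Sigmoidal MLPs from Half-Space Gates}\label{sec:net}

Let $\sigma(t)=(1+e^{-t})^{-1}$. For $0<p<\frac12$ put $a_p:=\log\frac{1-p}{p}$. This number is positive and decreasing in $p$, and
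\[
  \sigma(a_p)=1-p,\qquad \sigma(-a_p)=p .
\]

\begin{definition}[Hausdorff distance]
Write $\Nb_\varepsilon(S):=\{x:\dist(x,S)\le\varepsilon\}$. For nonempty compact $A,B\subset\R^d$, the distance $\dH(A,B)$ is the least $\varepsilon\ge0$ with $A\subseteq\Nb_\varepsilon(B)$ and $B\subseteq\Nb_\varepsilon(A)$.
\end{definition}

\begin{definition}[The network of \cite{CK}]\label{def:net}
Take slopes $\kappa,\lambda>0$ and polytopes
$P_j=\bigcap_{\ell=1}^{m_j}\{x:\langle u_{j,\ell},x\rangle\le h_{j,\ell}\}$, $1\le j\le R$, with $\|u_{j,\ell}\|=1$. The \emph{gates}, \emph{scores} and \emph{output} are
\[
  s_{j,\ell}(x)=\sigma\big(\kappa[h_{j,\ell}-\langle u_{j,\ell},x\rangle]\big),\qquad
  J_j=\sum_{\ell=1}^{m_j}s_{j,\ell}-\big(m_j-\tfrac12\big),\qquad
  \Phi=\sum_{j=1}^{R}\sigma(\lambda J_j).
\]
The \emph{decision set} is $\widehat C=\{x:\Phi(x)\ge\frac12\}$. The network of a family of balls $\overline B(c_j,r_j)$ uses circumscribed polytopes, that is, $h_{j,\ell}=\langle u_{j,\ell},c_j\rangle+r_j$.
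\end{definition}

As in \cite{CK}, the tolerances $\eta,\delta$ and the outer slope always satisfy
\begin{equation}\label{eq:tol}
  0<\eta<\frac1{4\max_j m_j},\qquad 0<\delta\le\frac1{4R},\qquad \lambda\ge4a_\delta .
\end{equation}

\begin{definition}[Bands and margins]
The inner and outer \emph{uncertainty bands} are
\[
  \Bin=\bigcup_{j,\ell}\big\{x:|h_{j,\ell}-\langle u_{j,\ell},x\rangle|\le a_\eta/\kappa\big\},\qquad
  \Bout=\bigcup_j\big\{x:|J_j(x)|\le a_\delta/\lambda\big\}.
\]
A point $x$ is \emph{accepted with margin} if some $J_j(x)\ge\frac14$, and \emph{rejected with margin} if every $J_j(x)\le-\frac14$.
\end{definition}

By \eqref{eq:tol}, these two cases give respectively
\begin{equation}\label{eq:margin}
  \Phi(x)\ge\sigma(\lambda/4)\ge1-\delta\ge\tfrac34
  \qquad\text{and}\qquad
  \Phi(x)\le R\,\sigma(-\lambda/4)\le R\delta\le\tfrac14 .
\end{equation}

\paragraph{The ball-cover theorem.}
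Let $C$ be nonempty and compact, and let $\varepsilon>0$. The theorem asserts that a finite ball cover of $C$, facet counts and slopes can be chosen so that $\dH(\widehat C,C)\le\varepsilon$, and so that the classifier agrees with $\1_C$, with the above margins, outside $\Bin\cup\Bout$. The two bands have thickness $\mathcal O(\kappa^{-1})$ and $\mathcal O(\lambda^{-1})$. In the plane the polygons are regular. The version in $\R^d$ also records a facet count and an error budget, which we recover in Remark~\ref{rem:budget}.

\section{One Ball and Its Tropical Polynomial}\label{sec:one}

Fix unit vectors $u_1,\dots,u_m\in\R^d$ and a constant $\rho\ge1$ such that the tropical polynomial (with real exponents) $F(y):=\max_\ell\langle u_\ell,y\rangle$ satisfies
\begin{equation}\label{eq:rho}
  F(y)\ \ge\ \|y\|/\rho\qquad\text{for all }y\in\R^d .
\end{equation}

\begin{example}\label{ex:normals}
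In the plane, let $u_\ell=(\cos\frac{2\pi\ell}m,\sin\frac{2\pi\ell}m)$ with $m\ge3$. Every direction is within angle $\pi/3$ of some $u_\ell$, so $\rho=2$ works. In $\R^d$, the $2d$ vectors $\pm e_i$ give $F(y)=\|y\|_\infty$, so $\rho=\sqrt d$ works.
\end{example}

Given $0<\eta<\frac1{4m}$ and $\kappa>0$, define a \emph{radius} $r$ and a \emph{spacing} $q$ by
\begin{equation}\label{eq:scale}
  r:=\frac{a_\eta}{\kappa},\qquad q:=r-\frac{a_{1/(4m)}}{\kappa}.
\end{equation}
Then $0<q<r$, and $r$ is exactly the half-width of the slabs forming $\Bin$.

\begin{lemma}\label{lem:one}
Let $J(x)=\sum_{\ell}\sigma\big(\kappa[r-\langle u_\ell,x-c\rangle]\big)-(m-\frac12)$ be the score of $\overline B(c,r)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\|x-c\|\le q$, then $J(x)\ge\frac14$.
\item If $J(x)\ge-\frac14$, then $\|x-c\|<2\rho r$, and $|r-\langle u_\ell,x-c\rangle|\le r$ for some $\ell$.
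\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each gate is at least $\sigma(\kappa[r-q])=1-\frac1{4m}$, so the gates sum to at least $m-\frac14$.

(b) The gates sum to at least $m-\frac34$ and none exceeds $1$, so each is at least $\frac14>\eta=\sigma(-\kappa r)$. Thus $r-\langle u_\ell,x-c\rangle>-r$ for every $\ell$, and by \eqref{eq:rho},
\[
  0\ \le\ \|x-c\|/\rho\ \le\ F(x-c)\ <\ 2r .
\]
This gives both claims, with $\ell$ an index attaining the maximum $F(x-c)$.
\end{proof}

\section{Compact Planar Regions}\label{sec:plane}

A \emph{$q$-net} of $C$ is a finite set $\{c_1,\dots,c_R\}\subseteq C$ such that every point of $C$ is within distance $q$ of some $c_j$. Every compact set has one.

\begin{theorem}[Ball-cover theorem in the plane]\label{thm:plane}
Let $C\subset\R^2$ be nonempty and compact, and let $\varepsilon>0$. Take any $m\ge3$, any $0<\eta<\frac1{4m}$ and any $\kappa\ge4a_\eta/\varepsilon$. Define $r,q$ by \eqref{eq:scale}, let $\{c_j\}_{j=1}^R$ be any $q$-net of $C$, and let $\delta,\lambda$ satisfy \eqref{eq:tol}. Then the disks $\overline B(c_j,r)$ cover $C$, and their network with regular $m$-gons satisfies
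\begin{equation}\label{eq:main}
  C\ \subseteq\ \widehat C\ \subseteq\ \Nb_{4r}(C)\cap\Bin .
\end{equation}
Points of $C$ are accepted with margin, and points outside $\Nb_{4r}(C)\cap\Bin$ are rejected with margin. In particular $\dH(\widehat C,C)\le4r\le\varepsilon$, and the classifier agrees with $\1_C$, with margin, outside $\Bin$.
\end{theorem}

\begin{proof}
The disks cover $C$ because $q<r$. Apply Lemma~\ref{lem:one} with $\rho=2$. A point of $C$ is within $q$ of a center, so by (a) it is accepted with margin. By (b), a point at which some $J_j\ge-\frac14$ lies in both $\Nb_{4r}(C)$ and $\Bin$, so every point outside their intersection is rejected with margin. Now \eqref{eq:margin} gives \eqref{eq:main}.
\end{proof}

This proves \cite[Thm.~6.1]{CK}. The inner slabs have thickness $2a_\eta/\kappa$, and no outer band has to be excluded. Indeed $a_\delta/\lambda\le\frac14$, so Lemma~\ref{lem:one}(b) gives $\Bout\subseteq\Bin$.

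\begin{remark}[Where the errors lie]
At our scale the slabs of $\Bin$ cover $C$, so \eqref{eq:main} says much more than agreement outside $\Bin$. Every misclassified point lies in the single collar $\{x:0<\dist(x,C)\le4a_\eta/\kappa\}$, whose area tends to zero as $\kappa\to\infty$. If the cover is kept fixed and $\kappa$ is increased, the two gate estimates in Lemma~\ref{lem:one} only improve, so $C\subseteq\widehat C\subseteq\Nb_{4r}(C)$ persists. For the role of the scale in the band statement, see Remark~\ref{rem:why}.
\end{remark}

Taking $m=3$ and $\eta=1/122$ gives $a_\eta=2\log11$ and $q=r/2$. With $\delta=1/(4R)$ we obtain the following recipe.

\begin{algorithm}[H]
\caption{Three gates per disk}
\begin{algorithmic}[1]
\Require Nonempty compact $C\subset\R^2$; accuracy $\varepsilon>0$
\Ensure A sigmoidal MLP with $C\subseteq\widehat C\subseteq\Nb_\varepsilon(C)$
\State Choose an $(\varepsilon/8)$-net $c_1,\dots,c_R$ of $C$.
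\State Set $r=\varepsilon/4$, \ $\kappa=8\varepsilon^{-1}\log11$, \ $\lambda=4\log(4R-1)$.
\State For $\ell=1,2,3$, set $u_{j,\ell}=(\cos\frac{2\pi\ell}3,\sin\frac{2\pi\ell}3)$ and $h_{j,\ell}=\langle u_{j,\ell},c_j\rangle+r$.
\State \textbf{return} the network of Definition~\ref{def:net}.
\end{algorithmic}
\end{algorithm}

\section{Higher Dimensions: The Same Argument}\label{sec:high}

\begin{theorem}[Ball-cover theorem in $\R^d$]\label{thm:high}
Let $C\subset\R^d$ be nonempty and compact, and let $\varepsilon>0$. Take any normals satisfying \eqref{eq:rho}, for example those of a cube, any $0<\eta<\frac1{4m}$ and any $\kappa\ge2\rho a_\eta/\varepsilon$. Choose $r,q,\{c_j\},\delta,\lambda$ as in Theorem~\ref{thm:plane}. Then all conclusions of that theorem hold with $2\rho r$ in place of $4r$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:one} was proved in $\R^d$. By (a), points of $C$ are accepted with margin. By (b), points outside $\Nb_{2\rho r}(C)\cap\Bin$ are rejected with margin. Apply \eqref{eq:margin}.
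\end{proof}

\begin{remark}[The error budget]\label{rem:budget}
For $d\ge2$, the statement in \cite[Thm.~7.2]{CK} has the form
\[
  \dH(\widehat C,C)\le\varepsilon_{\rm cov}+\varepsilon_{\rm poly}+\frac{a_\eta}{\kappa}+\frac{a_\delta}{\lambda}\le\varepsilon,
  \qquad m_j=\Theta\big((r_j/\varepsilon_{\rm poly})^{(d-1)/2}\big).
\]
Here the balls must lie in $\Nb_{\varepsilon_{\rm cov}}(C)$, and each polytope must be within $\varepsilon_{\rm poly}$ of its ball. Our centers lie in $C$, and \eqref{eq:rho} gives $P_j\subseteq\overline B(c_j,\rho r)$. So we may take $\varepsilon_{\rm cov}=r$ and $\varepsilon_{\rm poly}=2(\rho-1)r$. The first three terms then add up to $2\rho r$, which is our bound. All four add up to at most $\varepsilon$ once $\kappa\ge4\rho a_\eta/\varepsilon$ and $\lambda\ge2a_\delta/\varepsilon$. For cubes, both $m=2d$ and $r/\varepsilon_{\rm poly}$ depend only on $d$, so the facet count has the stated order.

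Finer polytopes are also covered. For $0<\theta\le1$, take as normals a maximal $\theta$-separated subset of $\mathbb S^{d-1}$. Then $F(y)\ge(1-\theta^2/2)\|y\|$, so $\rho=1+\theta^2$ works and $\varepsilon_{\rm poly}=2\theta^2r$. Comparing areas of spherical caps gives $m=\Theta(\theta^{1-d})$, again the stated order.
\end{remark}

\paragraph{Complexity.}
Use cubes, and choose $\eta$ with $a_\eta=2\log(8d-1)$, so that $q=r/2$. We may then take
\[
  q=\frac{\varepsilon}{4\sqrt d},\qquad \kappa=\frac{4\sqrt d\,\log(8d-1)}{\varepsilon},\qquad \lambda=4\log(4R-1).
\]
The hidden layers have $2dR$ and $R$ units. A maximal $q$-separated subset of $C$ is a $q$-net, and the open balls of radius $q/2$ around its points are disjoint. If $C$ lies in a ball of radius $D$, comparing volumes gives $R\le(1+8\sqrt d\,D/\varepsilon)^d$.

\section{Prescribed Polytopes and Their Unions}\label{sec:poly}

The proofs above bypass the union theorems \cite[Thms.~5.10 and 7.1]{CK}. Since those are useful when the polytopes are given in advance, we include short proofs of them too. Let $P_1,\dots,P_R$ be nonempty bounded polytopes as in Definition~\ref{def:net}, assume \eqref{eq:tol}, and put
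\[
  P:=\bigcup_jP_j,\qquad t:=a_\eta/\kappa,\qquad g_j(x):=\max_\ell\{\langle u_{j,\ell},x\rangle-h_{j,\ell}\}.
\]

\begin{proposition}\label{prop:union}
Outside $\Bin$, the classifier agrees with $\1_P$, with margin. Suppose also that $\overline B(z_j,b)\subseteq P_j\subseteq\overline B(z_j,D)$ for all $j$, and that $t\le b$. Then $\dH(\widehat C\cap K,P)\le Dt/b$ for every compact $K\supseteq P$.
\end{proposition}

\begin{proof}
If $g_j(x)\le-t$, all gates of $P_j$ are at least $1-\eta$, so $J_j(x)>\frac14$. If $g_j(x)\ge t$, one gate is at most $\eta$, so $J_j(x)<-\frac14$. Outside $\Bin$ we have $|g_j|>t$ for every $j$, and $P_j=\{g_j\le0\}$. This proves the first claim.

Let $\theta=t/b$. The function $g_j$ is convex and $g_j(z_j)\le-b$. If $x\in P_j$, then $y=(1-\theta)x+\theta z_j$ has $g_j(y)\le-t$, so $y\in\widehat C\cap K$, and $\|x-y\|\le\theta D$. If $x\in\widehat C$, then $g_j(x)<t$ for some $j$. The point $y=(x+\theta z_j)/(1+\theta)$ has $g_j(y)<0$, so $y\in P_j$, and $\|x-y\|=\theta\|y-z_j\|\le\theta D$.
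\end{proof}

The Hausdorff claim can fail for polytopes with empty interior. For the single point $0\in\R^2$ with normals $\pm e_1,\pm e_2$, opposite gates sum to $1$, so $J\equiv-\frac32$ and $\widehat C$ is empty.

\begin{remark}[Why tie the radius to the slope?]\label{rem:why}
By Proposition~\ref{prop:union}, agreement with $\1_C$ outside $\Bin$ requires $P\setminus C\subseteq\Bin$. If $C$ has empty interior, this forces the closed set $\Bin$ to contain every polytope of the cover, as it does at our scale. For a fixed ball cover with $P\ne C$, the set $P\setminus C$ has interior points, so the requirement fails for all large $\kappa$. The argument in \cite{CK} fixes the cover and then enlarges $\kappa$, and so establishes agreement with $\1_P$. The choice \eqref{eq:scale} gives agreement with $\1_C$, as the theorem states.
\end{remark}

The outer band has half-width $a_\delta/\lambda$ in the score variable. Although we never need to exclude it, we check that its Euclidean thickness has the same order.

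\begin{proposition}[Thickness of the outer band]
Fix $\kappa$ and a score $J=J_j$ that is positive at some point $z$, such as $c_j$ or $z_j$ above. Let $Z=\{J=0\}$. Then $|J(x)|\le m_j\kappa\dist(x,Z)$ everywhere, and there are $\gamma,\tau>0$ such that $|J(x)|\ge\gamma\dist(x,Z)$ whenever $|J(x)|\le\tau$. Hence $\{|J|\le a_\delta/\lambda\}$ has thickness $\Theta(\lambda^{-1})$ around $Z$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
The set $\{J\ge-\frac14\}$ lies in $\{g_j\le t\}$, which is bounded because it has the same normals as $P_j$. So $\{J\ge-\frac14\}$ is compact and $Z\neq\emptyset$. The first inequality holds because each gate is $\kappa$-Lipschitz.

Where $J\ge0$ every gate is at least $\frac12$, so $Z\cup\{z\}\subseteq P_j$. On $P_j$ the score is concave, since $\sigma$ is concave on $[0,\infty)$. Thus $\langle\nabla J(x),z-x\rangle\ge J(z)>0$ for $x\in Z$. By compactness there are $\gamma>0$ and $0<\tau\le\frac14$ with $\|\nabla J\|\ge\gamma$ on $\{|J|\le\tau\}$. From a point $x$ of this set, the unit-speed gradient curve along which $|J|$ decreases reaches $Z$ within length $|J(x)|/\gamma$.
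\end{proof}

\section{Conclusions}\label{sec:end}

When the radius of the cover equals the half-width of the inner band, the ball-cover theorem reduces to two estimates for one ball. Its score is at least $\frac14$ near the center. Wherever its score is at least $-\frac14$, we have $0\le F(x-c)<2r$. The first fact puts the target inside the decision set, and the second keeps the decision set near the target and inside the band.

\paragraph{Limitations.}
The network is that of \cite{CK}. It has two hidden layers and is not a single sum of the form \eqref{eq:uat}. Equal radii keep the proof short, but a target with interior then needs on the order of $\varepsilon^{-d}$ balls. We have not optimized the constants, and we make no claim about behavior under training.

\paragraph{Future Work.}
Larger balls could be used deep inside the target. It would be interesting to determine the least number of gates needed for accuracy $\varepsilon$ in terms of the geometry of $\partial C$.

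\end{document}
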